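# Differentially Private Clustering with Optimal Additive Error on Every Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, the additive error of $\epsilon$-differentially private $k$-median ($q=1$) and $k$-means ($q=2$) clustering. Let the data come from any compact metric space with at least $128k$ points and packing numbers $N(r)$. For every constant approximation ratio above 1, the optimal additive error on large datasets is
$$\Theta\Big(\frac1\epsilon\,\sup_{r>0,\ 1\le m\le k} m\,r^q\log\frac{N(r)}m\Big).$$
In particular, it does not grow with the number $n$ of points. For the unit ball of $\mathbb R^d$ it equals $\Theta(d\max\{1,k^{1-q/d}\}/\epsilon)$, and we attain it with a constant ratio in polynomial time for all $k$ and $d$. This gives $O(kd/\epsilon)$ in high dimensions, without logarithmic factors, and $O(1/\epsilon)$ for $k$-means in the plane. For $k$-means on $s$-sparse data we obtain $O(ks\log(ed/s)/\epsilon)$ in polynomial time.

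## 1. Introduction

Cluster centers computed from personal data can reveal individual records. Differential privacy prevents this at some cost in accuracy, and this paper determines that cost.

Formally, we are given a multiset $X$ of at most $n$ points from a public metric space $\mathcal X$. We must privately choose a set $C$ of at most $k$ centers with small loss
$$\mathcal L(C)=\sum_{x\in X}\operatorname{dist}(x,C)^q,$$
where $q=1$ for $k$-median and $q=2$ for $k$-means. Guarantees take the form $\mathcal L(C)\le\alpha\,\mathsf{OPT}+\beta$.

For the unit ball of $\mathbb R^d$, Balcan et al. (2017) gave an efficient $k$-means algorithm with $\alpha=O(\log^3n)$ and $\beta=\mathsf{poly}(k,d,\log n)$. For $s$-sparse points they obtained $\beta=\mathsf{poly}(k,s,\log d,\log n)$. Later work made $\alpha$ constant and reduced $\beta$ for the ball to $kd\cdot\mathsf{polylog}(nkd)/\epsilon$ (see Table 1). A lower bound of $\Omega(kd/\epsilon)$ holds when $d=\Omega(\log k)$ (Nguyen et al., 2021).

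These bounds leave open whether $\beta$ must grow with $n$. They also do not identify the right error in lower dimensions, for sparse vectors, or on other domains. One quantity answers all these questions. Let $N(r)$ be the largest number of points of $\mathcal X$ with pairwise distances greater than $r$, and define
$$\Phi_k(\mathcal X)=\sup_{r>0,\ 1\le m\le k}m\,r^q\log\frac{N(r)}m .$$

*Table 1.* Guarantees under $\epsilon$-differential privacy, for constant diameter and failure probability. Here $\omega$ is the ratio of a non-private polynomial-time algorithm and $\gamma>0$ is any constant. Paired ratios are for $k$-means and $k$-median, in that order. All rows except the last take polynomial time.

| Reference | Domain | $\alpha$ | $\beta$ |
|---|---|---|---|
| Balcan et al. (2017) | ball | $\mathsf{polylog}(n)$ | $\mathsf{poly}(k,d,\log n,1/\epsilon)$ |
| Balcan et al. (2017) | sparse, $q=2$ | $\mathsf{polylog}(n)$ | $\mathsf{poly}(k,s,\log d,\log n,1/\epsilon)$ |
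| Ghazi et al. (2020) | ball | $\omega+\gamma$ | $\tilde O((kd+k^{O_\gamma(1)})/\epsilon)$ |
| Ghazi et al. (2024) | finite | $O(1)$ | $O(k\log(n\lvert\mathcal X\rvert)/\epsilon)$ |
| Andersson et al. (2026) | ball | $4\omega+1+\gamma$, $4\omega+4+\gamma$ | $kd\cdot\mathsf{polylog}(nkd)/\epsilon$ |
| Theorem 4 | finite | $O(1)$ | $O(\Phi_k(\mathcal X)/\epsilon)$ |
| Corollary 1 | ball | $O(1)$ | $O(d\max\{1,k^{1-q/d}\}/\epsilon)$ |
| Corollary 2 | sparse, $q=2$ | $O(1)$ | $O(ks\log(ed/s)/\epsilon)$ |
| Theorem 5 | ball, $d\ge\log(k\log n)$ | $4\omega+1+\gamma$, $2\omega+1+\gamma$ | $O(kd/\epsilon)$ |
| Theorem 6 | any | $1+\gamma$ | $O(\Phi_k(\mathcal X)/\epsilon)$ |

### 1.1. Our Contributions

- On every domain we achieve a constant ratio with additive error $O(\Phi_k(\mathcal X)/\epsilon)$ (Theorem 4). In exponential time the ratio can be any constant above 1 (Theorem 6).
- We prove a matching lower bound for every domain with at least $128k$ points and every constant ratio (Theorem 7).
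- For Euclidean balls we attain the optimal error in polynomial time in every dimension (Corollary 1). In high dimensions we also match the $k$-means ratio and improve the $k$-median ratio of Andersson et al. (Theorem 5).
- For sparse $k$-means we attain error $O(ks\log(ed/s)/\epsilon)$ in polynomial time. This is optimal whenever $\log k$ is at most a small constant times $s\log(ed/s)$ (Corollary 2).

### 1.2. Our Techniques

Analyses that pay for each distance scale separately produce a sum over scales. The main task is to replace that sum by a supremum.

**Choosing the Top Scale:** We guess a number $m$ such that about $m$ optimal centers, but not many more, can be deleted cheaply. The freed centers form a public net, so coarser scales no longer matter. Since few other centers are cheap to delete, small optimal clusters must be far apart, and so there are few of them. A large cluster can be located so accurately that its error is either $O(\Phi_k/(k\epsilon))$ or exponentially small in its size.

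**Private Candidate Set:** We scan balls from fine to coarse and accept disjoint ones by a randomized threshold test. Each point lies in at most one accepted ball. After subsampling, the whole scan therefore costs as much privacy as a single test.

**From Candidate Set to Private Clustering:** Accepted balls are heavy enough that their noisy sizes have small relative error, apart from $O(m/\epsilon)$ points in total. Any non-private constant-factor algorithm then finishes the job. For ratio $1+\gamma$ we instead minimize a perturbed objective whose noise matches the local scale of the candidates.

## 2. Related Work

Kaplan & Stemmer (2018) gave the first efficient constant-ratio algorithm in high dimensions. Ghazi et al. (2020) matched the non-private ratio, at a large polynomial cost in $k$. Nguyen et al. (2021) made the error nearly linear in $k$ under approximate privacy. Andersson et al. (2026) obtain the bounds in Table 1 even for dynamic data. For finite metrics, Gupta et al. (2010) proved a worst-case lower bound of $\Omega(k\log(|\mathcal X|/k)/\epsilon)$. Metric entropy also governs private query release (Błasiok et al., 2019) and private synthetic measures (Boedihardjo et al., 2024). We know of no earlier domain-by-domain characterization for clustering in the central model.

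We quote Balcan et al. (2017) in the form given in their abstract. The explicit bounds in their Corollaries 1 and 2 omit a factor $k$ on the dimension term, which the packing lower bound requires.

Several of our tools are borrowed. The outline of projecting, finding candidates and recovering centers is that of Balcan et al. Greedy selection of separated balls is due to Mettu & Plaxton (2003), and Dupré la Tour et al. (2024) made a related algorithm of theirs private. Thresholds that grow with depth appear in PrivTree (Zhang et al., 2016). Charging a point only when it is covered goes back to Gupta et al. (2010), and its pure-privacy form is due to Ghazi et al. (2024). The cost of deleting a center is used as a stability notion by Awasthi et al. (2010). Objective perturbation is due to Chaudhuri et al. (2011); see Neel et al. (2020) for discrete problems.

## 3. Preliminaries

**Notation:** Logarithms are binary, and $a_+=\max\{a,0\}$. The space $\mathcal X$ is compact with diameter $D>0$. We assume $k\le n$, $\epsilon\le1$, and failure probability $\delta\le1/2$. Subscripts in $O_\gamma(\cdot)$ show what the hidden constant depends on. Running times are expected, with exact real arithmetic and sampling. We often use
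$$(a+b)^q\le(1+\gamma)a^q+(2/\gamma)b^q\qquad(a,b\ge0,\ 0<\gamma\le1).\tag{1}$$

**Problem Setup:** The size bound $n$ is public, and $\mathsf{OPT}$ is the least loss of $k$ centers in $\mathcal X$. If $\mathcal X\subseteq\mathbb R^d$, allowing centers anywhere lowers $\mathsf{OPT}$ by at most a factor 2, and not at all for a ball.

**Definition 1.** *An algorithm is $\epsilon$-differentially private if adding or removing one data point changes the probability of every event by a factor of at most $e^\epsilon$.*

It suffices to prove $O(\epsilon)$-privacy and then rescale $\epsilon$. We use composition, the Laplace mechanism, and two further facts. A *$\pi$-sample* keeps each data point independently with probability $\pi$.

**Fact 1** (Ghazi et al., 2024, Lemma 3.1). *Suppose adding a point multiplies the probability of each output of $\mathcal M$ by at most $a$. Then $\mathcal M$, run on a $\pi$-sample, is differentially private with parameter $\ln\max\{1/(1-\pi),\,1+\pi(a-1)\}$.*

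**Fact 2** (Liu & Talwar, 2019). *Repeat an $\epsilon$-private procedure that returns a solution and a score, stopping after each run with a fixed probability. Returning the run with the best score is $3\epsilon$-private.*

**Nets:** Our algorithms use public sets $V(r)\subseteq\mathcal X$ such that every point of $\mathcal X$ is within distance $r$ of $V(r)$. They also use bounds $\bar N(r)\ge|V(r)|$ and a number $\Phi\ge D^q$ with
$$m\,r^q\log(\bar N(r)/m)\le\Phi\qquad\text{for all }r>0\text{ and all real }m\in[1,k].\tag{2}$$
Maximal packings satisfy this with $\Phi=\Phi_k(\mathcal X)$. Indeed $\Phi_k(\mathcal X)\ge D^q$, since $N(r)\ge2$ for $r<D$.

## 4. Private Candidate Set

### 4.1. Choosing the Top Scale

A *guess* is either $m=1$ or a power of two with $12m\le k$. Given a guess, define for $j\ge0$
$$R=(\Phi/m)^{1/q},\qquad r_j=2^{-j}R,\qquad V_j=V(r_j),\qquad L_j=j+1+\Big(\log\frac{\bar N(r_j)}m\Big)_+ .$$
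Then $|V_0|\le2m$ and $L_0\le2$ by (2), and
$$\sum_{j\ge0}|V_j|\,2^{-L_j}\le m.\tag{3}$$
Let $Q=V_0$ if $m\ge2$, and $Q=\varnothing$ if $m=1$. Every nonempty set containing $Q$ is within distance $R$ of all of $\mathcal X$. For $m=1$ this holds because $R\ge D$.

**Lemma 1.** *For all $j\ge0$, $\ r_j^qL_j\le4\Phi/k+8R^q2^{-L_j/4}$.*

*Proof.* If $j+1\ge L_j/2$, then $r_j^q\le2R^q2^{-L_j/2}$, and we use $L_j2^{-L_j/4}\le4$. Otherwise $\bar N(r_j)\ge m2^{L_j/2}$. Applying (2) at $m'=\min\{k,m2^{L_j/4}\}$ gives $r_j^qL_j\le4\Phi/m'$. □

Fix an optimal solution $C^*$ with nonempty clusters, and let $n_c$ be the size of the cluster of $c\in C^*$.

**Lemma 2.** *Some guess $m$, called the* right guess, *has the following properties.*

*(a) There is a nonempty $C'\subseteq C^*$ with $|C'|\le k-2|Q|$ and $\mathcal L(C')\le(1+\gamma)\mathsf{OPT}+8\Phi/(\gamma\epsilon)$ for all $\gamma\in(0,1]$.*

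*(b) For each $u\ge1$, at most $40mu$ centers $c\in C^*$ have $\epsilon n_c\le u$.*

*Proof.* Let $D_c$ be the distance from $c$ to the nearest other center, or $\infty$ if there is none. Call $c$ *$m$-light* if $n_cD_c^q\le\Phi/(m\epsilon)$. Let $m\ge2$ be the largest power of two for which at least $12m$ centers are $m$-light. If there is none, let $m=1$. In both cases fewer than $24m$ centers are $2m$-light.

(a) If $m=1$, take $C'=C^*$. Otherwise join each center to a nearest other center. Every subgraph of this graph has at most as many edges as vertices, so the graph is 3-colorable. Delete $4m\ge2|Q|$ centers that are $m$-light and have the same color. The chosen neighbor of each deleted center survives. By (1), the loss grows by at most $\gamma\mathsf{OPT}+(2/\gamma)\cdot4m\cdot\Phi/(m\epsilon)$.

(b) We may assume $8mu\le k$. Put $r=(\Phi/(8mu))^{1/q}$. A center that is not $2m$-light and has $\epsilon n_c\le u$ satisfies $D_c^q>\Phi/(2mu)$, so $D_c>2r$. There are at most $|V(r)|$ such centers, and $|V(r)|\le16mu$ by (2). Adding the $2m$-light centers proves the claim. □

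The next lemma is what avoids the sum over scales.

**Lemma 3.** *For the right guess and any $H\ge1$:*

*(a) $R^q\sum_{c\in C^*}n_ce^{-\epsilon n_c/H}=O_H(\Phi/\epsilon)$.*

*(b) If some of the centers $c\in C^*$ are assigned levels $i(c)$ with $\epsilon n_c\le HL_{i(c)}$, then the sum of $r_{i(c)}^qL_{i(c)}$ over these centers is $O_H(\Phi)$.*

*Proof.* Group the centers by $u=\lceil\epsilon n_c\rceil$, apply Lemma 2(b), and recall that $mR^q=\Phi$. The sum in (a) is at most $(40\Phi/\epsilon)\sum_{u\ge1}u^2e^{-(u-1)/H}$. By Lemma 1, the sum in (b) is at most $4\Phi+320\Phi\sum_{u\ge1}u2^{-(u-1)/(4H)}$. □

### 4.2. Private Construction of Candidate Set

**Algorithm 1** `candidate`$(X,m,\eta)$, with $0<\eta\le1/2$.

1. Draw a $\pi$-sample of $X$, where $\pi=\eta\epsilon$. Set $B=\varnothing$ and $J=\lceil\log n\rceil$.
2. For $j=J,J-1,\dots,0$, and for each $v\in V_j$ in a fixed order, do the following if $\operatorname{dist}(v,B)>4r_j$.
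   - Let $z$ be the number of sampled points within $2r_j$ of $v$.
   - Add $v$ to $B$ with probability $\min\{1,2^{z-2L_j}\}$ if $j\ge1$, and with probability 1 if $j=0$. On adding it, record its level $j(v)=j$.
3. Output $B$ and the levels.

Distinct $b,b'\in B$ are more than $4\max\{r_{j(b)},r_{j(b')}\}$ apart. Hence the balls of radius $2r_{j(b)}$ around the candidates are disjoint, and each lies in the Voronoi cell of its candidate. Let $w_b$ be the number of points of $X$ in the cell of $b$, with ties broken by a fixed rule.

**Theorem 1.** *Algorithm 1 is $\epsilon$-differentially private.*

*Proof.* Fix the sequence of decisions and add a point $x$ to the sample. No rejection becomes more likely. An acceptance becomes at most twice as likely, and only if its ball contains $x$. At most one accepted ball does. Apply Fact 1 with $a=2$. □

We next show that few candidates have small cells.

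**Theorem 2.** $\ \mathbb E\sum_{b\in B}\exp(L_{j(b)}/2-\pi w_b)\le7m$.

*Proof.* Level 0 contributes at most $2em$. For $j\ge1$ and $v\in V_j$, let $M$ count the points of $X$ within $2r_j$ of $v$. Then $v$ is accepted at level $j$ with probability at most $(1+\pi)^M4^{-L_j}$, and in that case $w_v\ge M$. Its expected contribution is at most $4^{-L_j}e^{L_j/2}\le2^{-L_j}$. Sum using (3). □

Define the *local scale*
$$\sigma(x)=\min_{b\in B}\big(\operatorname{dist}(x,b)+r_{j(b)}\big),\qquad U=\sum_{x\in X}\sigma(x)^q .$$
The function $\sigma$ is 1-Lipschitz, and $\mathcal L(B)\le U$. The pass at level 0 ensures that $r_J\le\sigma\le6R$.

**Theorem 3.** *For the right guess, $\mathbb EU\le O(\mathsf{OPT})+O_\eta(\Phi/\epsilon)$. The first constant does not depend on $\eta$.*

*Proof.* Call a level $j\le J$ *ripe* for $c\in C^*$ if at least half of the cluster of $c$ is within $r_j$ of $c$ and $\pi n_c\ge8L_j$. Let $i(c)$ be one more than the largest ripe level, or 0 if no level is ripe.

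Suppose $j=i(c)-1$ is ripe. By the Chernoff bound, at least $\pi n_c/4\ge2L_j$ sampled points are within $r_j$ of $c$, except with probability $e^{-\pi n_c/16}$. In that case consider $v\in V_j$ within $r_j$ of $c$. Either $v$ is accepted, or a candidate of level at least $j$ is within $4r_j$ of $v$. So $\sigma(c)\le6r_j$. Since $\sigma\le6R$ always, every $c$ satisfies
$$\mathbb E\,\sigma(c)^q\le(12r_{i(c)})^q+(6R)^qe^{-\pi n_c/16}.$$
Multiply by $n_c$ and sum. Lemma 3(a) bounds the second terms. For the first terms, the level $i(c)$ is not ripe, which leaves three cases.

- If $i(c)=J+1$, the terms $n_cr_{i(c)}^q$ total at most $nr_J^q\le\Phi$.
- If more than half of the cluster is farther than $r_{i(c)}$ from $c$, they total at most $2\mathsf{OPT}$.
- If $\pi n_c<8L_{i(c)}$, they total at most $(8/\pi)\sum r_{i(c)}^qL_{i(c)}=O_\eta(\Phi/\epsilon)$, by Lemma 3(b).

Finally, $\sigma(x)^q\le2\operatorname{dist}(x,c)^q+2\sigma(c)^q$ for $x$ in the cluster of $c$. □

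## 5. From Candidate Set to Private Clustering

### 5.1. Private Discrete Clustering

**Algorithm 2** `cluster`$(X,m)$.

1. Compute $B=$ `candidate`$(X,m,1/2)$.
2. Release $\hat w_b=(w_b+\mathsf{Lap}(1/\epsilon))_+$ for each $b\in B$.
3. Choose at most $k-|Q|$ centers from $B$ by running a non-private constant-factor algorithm (Gupta & Tangwongsan, 2008) with weights $\hat w$.
4. Output these centers together with $Q$.

**Lemma 4.** *Algorithm 2 is $2\epsilon$-private. For the right guess its expected loss is $O(\mathsf{OPT}+\Phi/\epsilon)$.*

*Proof.* Privacy follows by composition. Let $\xi=\sum_b(|\hat w_b-w_b|-w_b/2)_+$. By the Laplace tail and Theorem 2,
$$\mathbb E\xi\le\frac1\epsilon\,\mathbb E\sum_be^{-\epsilon w_b/2}\le\frac{7m}\epsilon .$$
Write $\mathcal L_w$ and $\mathcal L_{\hat w}$ for the losses of $B$ under the two weightings. For every nonempty $C\supseteq Q$,
$$|\mathcal L_{\hat w}(C)-\mathcal L_w(C)|\le\tfrac12\mathcal L_w(C)+\xi R^q .$$
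By (1), each of $\mathcal L(C)$ and $\mathcal L_w(C)$ is at most twice the other plus $2U$.

The set $C'\cup Q$ of Lemma 2 has at most $k-|Q|$ points. Moving them to their nearest points in $B$ multiplies $\mathcal L_{\hat w}$ by at most $2^q$. Hence the output has $\mathcal L_{\hat w}=O(\mathcal L(C')+U+\xi R^q)$, and its true loss obeys the same bound. Take expectations using Lemma 2(a) and Theorem 3. □

Splitting the privacy budget among the guesses would cost a factor $\log k$. The following lemma avoids this.

**Lemma 5.** *Suppose each guess has an $O(\epsilon)$-private procedure that outputs a nonempty solution containing its set $Q$. Suppose one of these has loss at most $T$ with probability at least $p_0$. Then an $O(\epsilon)$-private algorithm, making $O(\log(2k)/(p_0\delta))$ calls in expectation, has loss at most*
$$T+O\big((\Phi+D^q\log(1/(p_0\delta)))/\epsilon\big)$$
*with probability $1-\delta$.*

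*Proof.* Let $G$ be the number of guesses. A trial picks $m$ uniformly and runs its procedure. It scores the output $C$ by $\mathcal L(C)+\mathsf{Lap}(\Delta_m/\epsilon)$, where $\Delta_m=\min\{D^q,\Phi/m\}$ bounds the sensitivity of $\mathcal L(C)$. Apply Fact 2 with stopping probability $p_0\delta/(2G)$.

A trial has loss at most $T$ with probability at least $p_0/G$. So we stop before seeing such a trial with probability at most $\delta/2$. Each guess is tried $2/(p_0\delta)$ times in expectation. Therefore, except with probability $\sum_m\delta/(4m)\le\delta/2$, every noise term has magnitude at most $(\Delta_m/\epsilon)\ln(8m/(p_0\delta^2))$. The claim follows because $\Delta_m\ln m\le\Phi$. □

**Theorem 4.** *For every compact metric space $\mathcal X$, there is an $\epsilon$-differentially private algorithm whose loss is, with probability $1-\delta$, at most*
$$O(\mathsf{OPT})+O\Big(\frac{\Phi_k(\mathcal X)+D^q\log(1/\delta)}\epsilon\Big).$$
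*The constants are absolute. For finite $\mathcal X$ the running time is $\mathsf{poly}(|\mathcal X|,n,1/\delta)$.*

*Proof.* Combine Lemma 4, Markov's inequality and Lemma 5. For finite $\mathcal X$, prefixes of a farthest-first traversal give maximal packings for all $r$. The least $\Phi\ge D^q$ satisfying (2) for them is computable in polynomial time and is at most $\Phi_k(\mathcal X)$. □

### 5.2. Private Recovery of Centers in Euclidean Spaces

Let $\mathcal B(0,\Lambda)$ be the ball of radius $\Lambda$ in $\mathbb R^d$. The *cost of a partition* is the sum of the optimal one-center losses of its parts.

**Fact 3.** *With probability $0.9$, a scaled Gaussian map to $p=O(\gamma^{-2}\log n)$ dimensions preserves all distances in $X\cup\{0\}$ within $1\pm\gamma$ (the Johnson–Lindenstrauss lemma). For $s$-sparse points, $p=O(\gamma^{-2}s\log(ed/s))$ also suffices (Baraniuk et al., 2008). By Kirszbraun's extension theorem, the cost of every partition of $X$ is then preserved within $(1\pm\gamma)^q$.*

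**Fact 4** (Bassily et al., 2014). *A sum of convex $\lambda$-Lipschitz functions, one per record, can be minimized over $\mathcal B(0,\Lambda)$ in polynomial time with $\epsilon$-privacy and expected excess $O(d\lambda\Lambda/\epsilon)$.*

Given a public partition of the ball, we apply Fact 4 to each part, padded to $n$ records with zero functions. This recovers one center per part with expected excess loss $O(d\Lambda^q/\epsilon)$ each. It is $\epsilon$-private because the parts are disjoint.

**Corollary 1.** *We have $\Phi_k(\mathcal B(0,\Lambda))=\Theta(d\max\{1,k^{1-q/d}\}\Lambda^q)$. For all $k$ and $d$, there is an $\epsilon$-differentially private algorithm that runs in $\mathsf{poly}(n,d,1/\delta)$ time and has, with probability $1-\delta$, loss at most*
$$O(\mathsf{OPT})+O\Big(\frac{d\max\{1,k^{1-q/d}\}+\log(1/\delta)}\epsilon\,\Lambda^q\Big).$$

*Proof.* **Nets.** For $r\ge\Lambda$, take $V(r)=\{0\}$ and $\bar N(r)=1$. For $r<\Lambda$, take the points of norm at most $\Lambda+r$ in the grid of side $2r/\sqrt d$, and project them onto the ball. Their grid cells lie in $\mathcal B(0,3\Lambda)$, whose volume is at most $\bar N(r)=(7\Lambda/r)^d$ times that of a cell.

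Substituting $r=7\Lambda m^{-1/d}y$ turns the left side of (2) into $(7\Lambda)^qd\,m^{1-q/d}y^q\log(1/y)$. So $\Phi=(7\Lambda)^qd\max\{1,k^{1-q/d}\}$ is valid. Since $N(2r)\le\bar N(r)$, also $\Phi_k=O(\Phi)$. Conversely, $N(r)\ge(\Lambda/r)^d$, and taking $r=\Lambda m^{-1/d}/2$ with $m\in\{1,k\}$ gives $\Phi_k=\Omega(\Phi)$.

**The case $d=O(\log n)$.** The acceptance probabilities in Algorithm 1 do not depend on $B$. We can therefore toss all coins of a level first and scan only the successes.

Each sampled point is within $2r_j$ of $2^{O(d)}$ net points, and we enumerate these. Every other coin succeeds with probability $4^{-L_j}$. To toss those coins together, draw a uniform Poisson process on $\mathcal B(0,3\Lambda)$ that hits a grid cell with exactly this probability. Keep the hit cells that belong to net points not yet enumerated. The process has $O(m)$ points in expectation. Hence the algorithm of Theorem 4 takes polynomial time.

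**Larger $d$.** Now $d\ge\log k$, so $k^{1-q/d}\ge k/4$. Apply Fact 3 with $\gamma=1/2$ and clip the images to radius $2\Lambda$. Cluster them by the previous case, with additive error $O(kp\Lambda^q/\epsilon)$, where $p\le d$. Recover a center in $\mathbb R^d$ for each cluster by Fact 4. With constant probability the loss is $O(\mathsf{OPT}+kd\Lambda^q/\epsilon)$. Finish by Lemma 5 with the single guess $m=1$. □

## 6. Extensions

### 6.1. High-Dimensional Sparse Data

Here centers may lie anywhere in $\mathbb R^d$. The recovery step is a version of the projection mechanism of Nikolov et al. (2013).

**Corollary 2.** *For $s$-sparse points in $\mathcal B(0,\Lambda)$, there is an $\epsilon$-differentially private $k$-means algorithm that runs in $\mathsf{poly}(n,d,1/\delta)$ time and has, with probability $1-\delta$, loss at most*
$$O(\mathsf{OPT})+O\Big(\frac{ks\log(ed/s)+\log(1/\delta)}\epsilon\,\Lambda^2\Big).$$

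*Proof.* Follow the last case of Corollary 1 with $p=O(\min\{\log n,\,s\log(ed/s)\})$. Only the recovery step changes.

The mean of a cluster $Y$ lies in $\mathcal K=\{v:\|v\|_2\le\Lambda,\ \|v\|_1\le\sqrt s\Lambda\}$. Release $\hat n=(|Y|+\mathsf{Lap}(1/\epsilon))_+$ and $\hat y=\sum_{x\in Y}x+\zeta$, where the coordinates of $\zeta$ are independent $\mathsf{Lap}(\lambda)$ variables with $\lambda=\sqrt s\Lambda/\epsilon$. This is $2\epsilon$-private. Output the minimizer of the convex function $\hat n\|v\|^2-2\langle\hat y,v\rangle$ over $\mathcal K$.

The excess loss is at most $2\Lambda^2|\hat n-|Y||+4\sup_{v\in\mathcal K}\langle\zeta,v\rangle$. With $\theta=\lambda\ln(d/s)$,
$$\sup_{v\in\mathcal K}\langle\zeta,v\rangle\le\sqrt s\Lambda\theta+\Lambda\Big(\sum_i(|\zeta_i|-\theta)_+^2\Big)^{1/2}.$$
The inner sum has expectation $2s\lambda^2$. So the expected excess is $O(s\log(ed/s)\Lambda^2/\epsilon)$ per cluster. □

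On this domain $N(\Lambda/2)\ge2^s$, by fixing a support. Also $N(\Lambda/2)\ge(\lfloor d/s\rfloor/4)^{s/2}$: place one entry $\Lambda/\sqrt s$ in each of $s$ blocks, following a Gilbert–Varshamov code of distance $s/2$. Thus $\log N(\Lambda/2)=\Omega(s\log(ed/s))$. By Theorem 7, the corollary is optimal for constant $\delta$ whenever $\log k$ is at most a small constant times $s\log(ed/s)$.

### 6.2. An Explicit Ratio in High Dimensions

The constant ratio in Corollary 1 is large. In high dimensions, standard steps reduce it. The final step, with its ratio $4\omega+1$, also appears in Andersson et al. (2026).

**Theorem 5.** *Let $d\ge\log(k\log n)$, fix $\gamma>0$, and suppose a non-private polynomial-time algorithm has constant ratio $\omega$ on weighted Euclidean inputs. Then the ratio in Corollary 1 can be made $4\omega+1+\gamma$ for $k$-means and $2\omega+1+\gamma$ for $k$-median, with additive error $O_{\gamma,\omega}((kd+\log(1/\delta))\Lambda^q/\epsilon)$.*

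*Proof.* By Lemma 5, constant success probability suffices. Let $T=kd\Lambda^q/\epsilon$. Project by Fact 3 if this lowers the dimension, and compute a solution $S$ of loss $O(\mathsf{OPT}+T)$ by Corollary 1.

Around each center of $S$, lay grids at $O(\log n)$ dyadic radii. This gives a polynomial-size set $\mathcal N$ with $\log|\mathcal N|=O_\gamma(d)$, such that each point $z$ of the ball is within $\gamma\operatorname{dist}(z,S)+\Lambda/n$ of $\mathcal N$. Rounding optimal centers shows that $k$ points of $\mathcal N$ achieve loss $(1+O(\gamma))\mathsf{OPT}+O(T)$.

The decrease in loss from adding centers is a sum of monotone submodular functions with values $O(\Lambda^q)$. For such sums, Ghazi et al. (2024, Theorem 1.2) find $k$ elements privately in polynomial time. With probability $1-\delta'$, their value is at least half the maximum minus $O(k\Lambda^q\log(|\mathcal N|/\delta')/\epsilon)$. Starting from $S$, apply this $\lceil\log(1/\gamma)\rceil$ times, halving the remaining gap each time. We obtain $O_\gamma(k)$ Voronoi cells $X_i$.

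Recover centers $z_i\in\mathbb R^d$ for these cells by Fact 4. Their total loss is at most $T'=(1+O(\gamma))\mathsf{OPT}+O_\gamma(T)$. Run the non-private algorithm on the $z_i$, weighted by Laplace estimates of $|X_i|$, and project its centers onto the ball. The noise changes every weighted loss by $O_\gamma(T)$.

Let $\mu_i=z_i$ if $q=1$, and let $\mu_i$ be the mean of $X_i$ if $q=2$. Put $\mathcal L'(C)=\sum_i|X_i|\operatorname{dist}(\mu_i,C)^q$. Then $\mathcal L(C)\le T'+\mathcal L'(C)$ for all $C$, and $\mathcal L'(C^*)\le2^qT'$. For $q=2$, the sum $\sum_i|X_i|\,\|z_i-\mu_i\|^2$ equals the recovery excess $O_\gamma(T)$. So by (1), using $z_i$ in place of $\mu_i$ costs a factor $1+O(\gamma)$ and an additive $O_\gamma(T)$. The ratio is $(2^q\omega+1)(1+O(\gamma))$, and we rescale $\gamma$. □

### 6.3. Ratios Arbitrarily Close to One

We return to an arbitrary domain and drop the requirement of polynomial time.

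**Theorem 6.** *For every compact metric space and every $\gamma>0$, there is an $\epsilon$-differentially private algorithm whose loss is, with probability $1-\delta$, at most*
$$(1+\gamma)\mathsf{OPT}+O_\gamma\big((\Phi_k(\mathcal X)+D^q\log(1/\delta))/\epsilon\big).$$

Assume $\gamma=2^{-g}\le1/8$ for an integer $g$, and put $K=3/\gamma^2$ and $P=256/\gamma^6$. Given $B$, we define two kinds of *nodes*. A node $u$ of level $j$ has a location $v(u)$, a radius $r(u)=r_j$ and a length $\ell(u)$.

- A *site* is a pair $(v,j)$ with $v\in V_j$ and $\sigma(v)\le4r_j/\gamma$. Its length is $L_j$. There are finitely many sites, since $\sigma\ge r_J$.
- A *beacon* is a pair $(b,j)$ with $b\in B$ and $0\le j\le j(b)$. Its length is $L_{j(b)}$.

For a nonempty set $A$ of sites, let $C_A$ consist of their locations together with $Q$. A site is *active* if it is in $A$. A beacon $(b,j)$ is *active* if $\operatorname{dist}(b,C_A)\le r_j$. Active sites and inactive beacons are called *marked*.

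A node $u$ *reaches* $x$ if $\operatorname{dist}(x,v(u))\le Kr(u)$. Define
$$h(x,A)=\min\Big\{R^q,\ \min_{u\text{ active and reaching }x}\big(\operatorname{dist}(x,v(u))+r(u)\big)^q\Big\}\ \ge\ \operatorname{dist}(x,C_A)^q .$$

**Algorithm 3** `perturb`$(X,m)$.

1. Compute $B=$ `candidate`$(X,m,\gamma/P)$.
2. Draw a fresh $(\epsilon/8)$-sample $Z$, and an independent exponential variable $E_u$ of mean 1 for each node.
3. Output $C_A$ for the nonempty set $A$ of at most $k-|Q|$ sites that minimizes
$$F(A)=\sum_{x\in Z}h(x,A)+P\sum_{u\in A}r(u)^q\big(2\ell(u)-E_u\big)+P\sum_{u\text{ inactive beacon}}r(u)^q\ell(u)(1+E_u).$$

**Lemma 6.** *Suppose $h(x,A)<R^q$ is attained at $u_0$. Then there are active nodes $u_0,\dots,u_t$, all reaching $x$, such that*
$$r(u_i)<r(u_{i+1})\le4r(u_i)/\gamma,\qquad r(u_t)\ge\gamma R/4,\qquad\operatorname{dist}(v(u_0),v(u_i))\le r(u_i).$$
*Only $u_0$ can be a site, and all beacons in this chain belong to one $b\in B$.*

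*Proof.* If $u_0=(b,j)$ is a beacon, continue with $(b,j-1),\dots,(b,0)$. If $u_0=(v,j)$ is a site, let $b$ attain $\sigma(v)$, and continue with all $(b,i)$ such that $i\ge0$ and $r_i\ge4r_j/\gamma$. These beacons exist and are active because $r_i\ge\sigma(v)=\operatorname{dist}(v,b)+r_{j(b)}$. They reach $x$ because $\operatorname{dist}(x,b)\le Kr_j+r_i\le Kr_i$. If there are none, then $r_j>\gamma R/4$. □

**Lemma 7.** *Algorithm 3 is $2\epsilon$-differentially private.*

*Proof.* Fix $B$, $Z$, an extra point $x$, and a set $A$. The minimizer of $F$ is almost surely unique. We give a translation of the noise that turns every noise vector yielding $A$ on $Z+x$ into one yielding $A$ on $Z$.

If $h(x,A)=R^q$, no translation is needed. Otherwise take the chain of Lemma 6. Increase $E_u$ by 1 at its site, if it has one, and by $1/\ell(u)$ at each of its beacons. There are at most $j(b)+1\le L_{j(b)}$ beacons, so the total increase is at most 2.

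For any competitor $A'$, this raises $F(A')-F(A)$ by $Pr(u)^q$ for each chain node $u$ that is inactive under $A'$. Removing $x$ lowers the difference by $h(x,A')-h(x,A)$. If $u_0$ is active under $A'$, that amount is nonpositive. Otherwise let $u_0,\dots,u_i$ be the longest inactive prefix. Using $u_{i+1}$, or the cap $R^q$ if $i=t$, we get
$$h(x,A')\le\big(4(K+1)r(u_i)/\gamma\big)^q\le Pr(u_i)^q .$$
So $A$ remains the minimizer.

The translation multiplies the noise density by at least $e^{-2}$. Hence adding $x$ multiplies the probability of $A$ by at most $e^2$. Apply Fact 1 and compose with Theorem 1. □

The lengths in $F$ pay for the passage from the sample to the whole dataset.

**Lemma 8.** *Given $B$, there is a random variable $\Xi$ with $\mathbb E\Xi=O_\gamma(\Phi)$ such that, for all $A$,*
$$\frac{1-\gamma}{(1+2\gamma)^q}\cdot\frac\epsilon8\,\mathcal L(C_A)\le\sum_{x\in Z}h(x,A)+P\sum_{u\text{ marked}}r(u)^q\ell(u)+\Xi .$$

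*Proof.* For $0<\rho<R$, call $x$ *$\rho$-served* if some active node $u$ with $\gamma^2\rho/4\le r(u)\le\rho$ has $\operatorname{dist}(x,v(u))+r(u)\le(1+2\gamma)\rho$. Such an $x$ has $\operatorname{dist}(x,C_A)\le(1+2\gamma)\rho$.

If $h(x,A)\le\rho^q$, then $x$ is $\rho$-served. Indeed, the first node of its chain with radius at least $\gamma^2\rho/4$ is either $u_0$ or has radius below $\gamma\rho$. Therefore the quantities
$$G_i(x)=\int_{r_{i+1}}^{r_i}\mathbf 1[x\text{ is not }\rho\text{-served}]\,d(\rho^q)\in[0,r_i^q]$$
satisfy
$$(1+2\gamma)^{-q}\operatorname{dist}(x,C_A)^q\le\sum_{i\ge0}G_i(x)\le h(x,A).\tag{4}$$

The function $G_i$ depends only on the set $M$ of marked nodes in levels $i,\dots,i+2g+3$. For a fixed subset $M$ of the nodes in these levels, let $Y_M=r_i^{-q}\sum_{x\in Z}G_i(x)$ and $\ell(M)=\sum_{u\in M}\ell(u)$. Since $Y_M$ is a sum of independent variables in $[0,1]$, we have $\mathbb E\exp(\gamma((1-\gamma)\mathbb EY_M-Y_M))\le1$.

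By (3), the sum of $e^{-\ell(u)}$ over the nodes of one level is at most $2m$. So $\sum_Me^{-\ell(M)}\le e^{2m(2g+4)}$. By Jensen's inequality,
$$\Xi_i=\ln\Big(1+\sum_M\exp\big(\gamma((1-\gamma)\mathbb EY_M-Y_M)-\ell(M)\big)\Big)$$
has expectation $O_\gamma(m)$. By its definition, every $M$ satisfies
$$(1-\gamma)\mathbb EY_M\le Y_M+(\ell(M)+\Xi_i)/\gamma .$$
Apply this to the sets $M$ determined by $A$, multiply by $r_i^q$, sum over $i$, and use (4). The coefficient of $\ell(u)$ is at most $2(8/\gamma^2)^qr(u)^q/\gamma\le Pr(u)^q$. Take $\Xi=\sum_ir_i^q\Xi_i/\gamma$. □

*Proof of Theorem 6.* Take the right guess, and let $A$ be the minimizer. The first two terms on the right in Lemma 8 total at most
$$F(A)+P\sum_{u\text{ site}}r(u)^q(E_u-\ell(u))_+ .$$
By (3), the last sum has expectation at most $mR^q=\Phi$. So for any feasible $A^\circ$ chosen independently of $Z$ and the $E_u$,
$$(1-O(\gamma))\,\frac\epsilon8\,\mathbb E\mathcal L(C_A)\le\mathbb EF(A^\circ)+O_\gamma(\Phi).\tag{5}$$

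Let $C'$ be as in Lemma 2. For $c\in C'$, choose the level $i(c)\ge0$ with $\gamma\sigma(c)/2<r_{i(c)}\le\gamma\sigma(c)$, and a point $v_c\in V_{i(c)}$ within $r_{i(c)}$ of $c$. The pairs $(v_c,i(c))$ are sites, since $\sigma$ is 1-Lipschitz. Let $A^\circ$ be the set of these sites, and put $T=\mathsf{OPT}+\mathcal L(C')+U$. We bound the three terms of $F(A^\circ)$ in expectation, given $B$.

*Data term.* Let $c\in C'$ be nearest to $x$, at distance $a$. If $a\ge R$, then $h(x,A^\circ)\le a^q$. If $a\le\sigma(c)/\gamma$, the site of $c$ reaches $x$ and gives $h(x,A^\circ)\le(a+2\gamma\sigma(c))^q$, where $\sigma(c)\le a+\sigma(x)$.

Otherwise $\sigma(c)<\gamma a$ and $a<R$. Let $b$ attain $\sigma(c)$, and choose $i$ with $2\gamma a\le r_i<4\gamma a$. The beacon $(b,i)$ exists and reaches $x$. It is active because $\operatorname{dist}(b,v_c)\le2\sigma(c)$. Hence $h(x,A^\circ)\le((1+5\gamma)a)^q$. In all, the data term has expectation at most $(\epsilon/8)(\mathcal L(C')+O(\gamma)T)$.

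*Site term.* This is at most $2P\sum_cr_{i(c)}^qL_{i(c)}$. Centers with $L_{i(c)}\le\gamma\epsilon n_c/P$ contribute at most $2\gamma\epsilon\sum_cn_c\sigma(c)^q=O(\gamma\epsilon T)$. The others contribute $O_\gamma(\Phi)$ by Lemma 3(b).

*Beacon term.* Summing the geometric series for each $b$, its expectation is at most $4P\sum_bL_{j(b)}\operatorname{dist}(b,C_{A^\circ})^q$. With $\pi=\gamma\epsilon/P$,
$$L_{j(b)}\le2\pi w_b+2\exp(L_{j(b)}/2-\pi w_b).$$
The first summands contribute at most $16\gamma\epsilon(U+\mathcal L(C_{A^\circ}))=O(\gamma\epsilon T)$. Since $\operatorname{dist}(b,C_{A^\circ})\le R$, Theorem 2 shows that the second summands contribute $O_\gamma(\Phi)$ after averaging over $B$.

Substituting in (5) and using Lemma 2(a) and Theorem 3 gives
$$\mathbb E\mathcal L(C_A)\le(1+O(\gamma))\mathsf{OPT}+O_\gamma(\Phi/\epsilon).$$
By Markov's inequality, the loss is within a factor $1+\gamma$ of this bound with probability at least $\gamma/2$. Apply Lemmas 7 and 5 and rescale $\gamma$. □

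## 7. A Matching Lower Bound

We adapt the packing argument used by Gupta et al. (2010) and Nguyen et al. (2021). Heavy points are added to occupy all but $m$ of the centers.

**Theorem 7.** *Let $|\mathcal X|\ge128k$ and $\alpha\ge1$, and let $n$ be sufficiently large in terms of $\mathcal X,k,\alpha,\epsilon$. Suppose an $\epsilon$-differentially private algorithm has loss at most $\alpha\,\mathsf{OPT}+\beta$ with probability $0.9$ on every dataset. Then $\beta=\Omega(\Phi_k(\mathcal X)/(\alpha\epsilon))$. This holds even if centers may lie in a larger metric space.*

*Proof.* **Step 1: if $m\le k$ is an integer and $N=N(r)\ge128m$, then $\beta=\Omega(mr^q\log(N/m)/\epsilon)$.** We may assume $\beta\le\Phi_k(\mathcal X)/\epsilon$.

Take a packing of size $N$ and partition $\mathcal X$ into its Voronoi cells. The $\lfloor N/2\rfloor$ most populous cells contain at least $k$ points. Choose $k-m$ of these points. The set $W$ of packing points in the other cells has size at least $N/2$ and is farther than $r/2$ from the chosen points.

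Give the chosen points such large multiplicity that loss at most $\beta$ requires a separate center within $r/4$ of each. Say that an output *hits* $v\in W$ if it meets this requirement and has a center within $r/4$ of $v$. No output hits more than $m$ points of $W$.

Add independent uniform points $v_1,\dots,v_m\in W$, each with multiplicity $w=\lfloor\ln(|W|/m)/(2\epsilon)\rfloor$. Then $\mathsf{OPT}=0$. If the $w$ copies of $v_i$ are removed, the output is independent of $v_i$. By group privacy,
$$\Pr[v_i\text{ is hit}]\le e^{\epsilon w}m/|W|\le(m/|W|)^{1/2}\le1/8 .$$
With probability at least $3/4$, at least half of the $v_i$ are missed. This event intersects the event that the loss is at most $\beta$. Hence $\beta\ge(m/2)w(r/4)^q$.

**Step 2: $\beta=\Omega(D^q/(\alpha\epsilon))$.** For $k=1$, take two points at distance $D$ and compare the datasets of $\lfloor1/\epsilon\rfloor$ copies of each. Since $0.9e^{-2}>0.1$, some output is accurate for both, so $\beta\ge\lfloor1/\epsilon\rfloor(D/2)^q$.

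For $k\ge2$, let $\tau^q=D^q/(2000\alpha)$. If $N(\tau)\ge128$, use Step 1 with $m=1$. Otherwise some ball of radius $\tau$ contains $k$ distinct points. Let $a\le2\tau$ be their least pairwise distance, and let $X$ contain $\lceil(2\tau/a)^q/\epsilon\rceil$ copies of each. Choose $v\in\mathcal X$ at distance at least $D/2$ from the center of the ball.

On $X$ we have $\mathsf{OPT}=0$, while any solution with a center within $D/8$ of $v$ has loss at least $\tau^q/\epsilon$. Suppose $\beta<\tau^q/\epsilon$. Then with probability $0.9$ no center is that close to $v$.

Now add $\lfloor1/\epsilon\rfloor$ copies of $v$. The same event still has probability at least $0.9/e>0.1$, and it forces loss at least $D^q/(128\epsilon)$. But merging the closest pair shows $\mathsf{OPT}\le8\tau^q/\epsilon$. The guarantee is thus at most $9\alpha\tau^q/\epsilon<D^q/(128\epsilon)$, a contradiction.

**Conclusion.** Take $r<D$ and $m\in[1,k]$ attaining at least half the supremum that defines $\Phi_k(\mathcal X)$. If $N(r)<128$, then $mr^q\log(N(r)/m)\le128D^q$, and Step 2 applies. Otherwise apply Step 1 with the integer $\min\{\lfloor m\rfloor,\lfloor N(r)/128\rfloor\}$, which loses only a constant factor. □

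## 8. Conclusions

On every compact domain with at least $128k$ points, and for every constant ratio above 1, the additive error of pure differentially private $k$-median and $k$-means is $\Theta(\Phi_k(\mathcal X)/\epsilon)$ for large $n$. We attain this error with a constant ratio in polynomial time on finite metrics and Euclidean balls, and for sparse $k$-means in the range of Section 6.1. We do not show that it is compatible with the ratio $\omega+\gamma$ of Ghazi et al. (2020) in polynomial time. Our characterization also does not cover approximate differential privacy.
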